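# Greedy Coordinate Descent for Non-negative Matrix Factorization: The Product Always Converges, the Factors Need Not

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negative Matrix Factorization (NMF) approximates a data matrix by a product $WH$ of non-negative factors. Hsieh and Dhillon introduced Greedy Coordinate Descent (GCD) for least squares NMF and proved that its limit points are stationary. We strengthen this theorem without changing the algorithm or adding any assumption. For all data and all starting points, the products $W^tH^t$ converge to the product of a stationary pair. Relative to the size of the input, the length of their path is bounded in terms of the dimensions alone. If the limit has rank equal to the number of components, the factors converge too.

The rank condition cannot be dropped. For every inner tolerance, we construct a run of GCD that has no limit point, and a bounded run that does not converge under any rescaling of the factors. Finally, a small change in the inner stopping condition makes every rank-one term converge on every input.

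## 1. INTRODUCTION

Non-negative matrix factorization ([13, 14]) represents data as a sum of a few non-negative parts. Its input is a non-negative matrix $V\in\mathbb R^{m\times n}$ and an integer $k\ge1$. The least squares version asks for $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{k\times n}$ that solve

$$\min_{W,H\ge0} f(W,H)\equiv\tfrac12\|V-WH\|_F^2. \tag{1}$$

Write $w_r$ for the columns of $W$ and $h_r$ for the rows of $H$. Replacing $(w_r,h_r)$ by $(cw_r,h_r/c)$ does not change $f$, so the sublevel sets are unbounded.

Most solvers alternate between the factors. Alternating non-negative least squares solves each sub-problem exactly, and FastHals [4] sweeps through the variables cyclically. The GCD method of Hsieh and Dhillon [9] repeatedly updates the most profitable variable. It switches factors when the best available decrease falls below a fraction $\epsilon$ of its initial value. The main theorem about it [9, Theorem 2] says that every limit point is stationary. This leaves open whether a limit point exists, whether the approximation $WH$ settles down, and how long the method takes.

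Convergence of the whole sequence has since been proved for cyclic and proximal methods ([8, 17, 18]). In this paper we show that GCD behaves differently:

- The products $WH$ always converge, with a uniform bound on path length and a polynomial rate. The factors converge when the limit has rank $k$ (Theorem 1).
- The factors can tend to infinity, in which case the theorem of [9] is vacuous (Theorem 2).
- The rank-one terms $w_rh_r$ can oscillate forever, even when all $w_r$ and $h_r$ are bounded and bounded away from zero (Theorem 3).
- Computing the inner threshold from both factors removes this oscillation (Theorem 4).

Section 2 describes GCD and derives the basic inequality. Section 3 states the convergence properties, and Section 4 treats the modified stopping condition. Section 5 compares the results with earlier work, and Section 6 concludes. The longer proofs are in the Appendix.

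## 2. GREEDY COORDINATE DESCENT FOR LEAST SQUARES NMF

### 2.1 Update rule for one variable

We regard $z=(W,H)$ as a vector with $d=k(m+n)$ entries. Let $G_j=\partial f/\partial z_j$ and $L_j=\partial^2f/\partial z_j^2$. Thus $L_j=\|h_r\|^2$ for an entry of $w_r$, and $L_j=\|w_r\|^2$ for an entry of $h_r$. Exact minimization over $z_j$ decreases $f$ by the *gain*

$$D_j=\max_{s\ge-z_j}\left(-G_js-\tfrac12L_js^2\right).$$

If $L_j=0$, then $G_j=D_j=0$ and the variable is not selected. Otherwise the optimal step is $s^*=\max(-z_j,-G_j/L_j)$. Its optimality condition $(G_j+L_js^*)s^*\le0$ gives

$$D_j\ge\tfrac12L_j(s^*)^2. \tag{2}$$

Testing the step $\kappa s$ in the definition of $D_j$ gives

$$-G_js\le D_j/\kappa+\tfrac12\kappa L_js^2\qquad(s\ge-z_j,\ 0<\kappa\le1). \tag{3}$$

We measure stationarity by
$$\pi(z)=\max_j\sqrt{D_j}.$$
This vanishes exactly at the stationary (KKT) points of (1). Moreover,

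$$z^\nu\to z\ \text{ and }\ \pi(z^\nu)\to0\quad\Longrightarrow\quad\pi(z)=0, \tag{4}$$

because each step $s>-z_j$ is feasible at $z^\nu$ for large $\nu$.

The *balanced* version $\bar z$ of $z$ is defined as follows. If $w_rh_r\ne0$, rescale the pair so that $\|w_r\|=\|h_r\|$. Otherwise set both vectors to zero. This preserves $WH$, and each gain is either preserved or becomes zero. Hence $\pi(\bar z)\le\pi(z)$.

### 2.2 Variable selection strategy

Fix $\epsilon\in(0,1)$. Phase $t=0,1,\dots$ of GCD takes $z^t=(W^t,H^t)$ to $z^{t+1}$. The *active* factor is $W$ for even $t$ and $H$ for odd $t$. Let $p_t$ be the largest gain in the active factor at $z^t$, and set

$$\tau_t=\epsilon p_t. \tag{5}$$

If $\tau_t=0$, the phase does nothing. Otherwise, in each row of $W$ (or column of $H$), GCD updates the variable of largest gain for as long as that gain is at least $\tau_t$. Ties go to the smallest index. This is the rule (15)–(17) of [9]. Rows do not interact within a phase, so the heap-based and row-based versions in [9] give the same iterates.

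We use the notation

$$X^t=W^tH^t,\quad f_t=f(z^t),\quad\Delta_t=f_t-f_{t+1},\quad R=\|V\|_F+\|V-X^0\|_F.$$

Since $f$ never increases and all terms are non-negative,

$$\sum_r\|w_r\|^2\|h_r\|^2\le\|WH\|_F^2\le R^2 \tag{6}$$

throughout the run. In particular, the balanced iterates are bounded.

### 2.3 Movement during one phase

There is no fixed bound on the number of updates in a phase, and the sub-problem may be arbitrarily ill-conditioned. Nevertheless, the threshold controls the movement of the product with an absolute constant.

**Lemma 1.** *Every phase satisfies $\|X^{t+1}-X^t\|_F^2\le6\Delta_t$.*

*Proof.* Suppose variable $j$ is updated $\nu\ge1$ times, by steps $s_1,\dots,s_\nu$ with sum $S_j$ and total gain $\Gamma_j$. The number $L_j$ is constant during the phase. Let $G_j^+$ and $D_j^+$ be the values at $z^{t+1}$, where the step $-S_j$ is feasible. By (3) with $\kappa=1/\nu$, the Cauchy–Schwarz inequality and (2),

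$$G_j^+S_j\le\nu D_j^++\frac{L_jS_j^2}{2\nu}\le\nu\tau_t+\tfrac12L_j\sum_is_i^2\le2\Gamma_j.$$

Expanding the quadratic sub-problem at $z^{t+1}$ gives

$$\tfrac12\|X^{t+1}-X^t\|_F^2=\Delta_t+\sum_jG_j^+S_j\le3\Delta_t.\qquad\square$$

## 3. CONVERGENCE PROPERTIES

### 3.1 Convergence of the product

By Lemma 1, the products converge if $\sum_t\sqrt{\Delta_t}$ is finite. We bound this sum by showing that a small decrease can occur only in a small set of objective values.

**Theorem 1.** *Run GCD with any $V\ge0$, any $z^0\ge0$ and any $\epsilon\in(0,1)$.*

*(a) There is a constant $C$, depending only on $m,n,k$, such that*
$$\sum_{t\ge0}\|X^{t+1}-X^t\|_F+\sum_{t\ge0}\pi(z^t)\le CR.$$

*(b) The limit $X^*=\lim X^t$ equals $W^*H^*$ for a stationary point $(W^*,H^*)$. Every limit point of $(z^t)$, or of the bounded sequence $(\bar z^t)$, is such a point.*

*(c) Let $f^*=\lim f_t$ and $\eta=9^{-d}$. Then $f_t-f^*=O(t^{-1-2\eta})$ and $\|X^t-X^*\|_F=O(t^{-\eta})$, with constants that depend on the run.*

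*(d) If $\operatorname{rank}X^*=k$, then $\sum_t\|z^{t+1}-z^t\|<\infty$. Thus $z^t$ converges to a stationary point without any rescaling.*

The proof is in Appendix A. Part (b) contains [9, Theorem 2]. The condition in (d) can be certified during a run. By the Eckart–Young theorem, it holds as soon as $f_t<\frac12\sum_{i\ge k}\sigma_i(V)^2$, where $\sigma_i$ denotes the $i$th singular value.

By (a), at most $C/\delta$ phases begin with $\pi(z^t)>\delta R$. Simply summing the decreases of $f$ would give $O(\delta^{-2})$. The exponent in our bound is optimal.

**Proposition 1.** *For every $\epsilon\in(0,1)$ and $0<\delta<\sqrt\epsilon/13$, there is a run with $m=n=2$ and $k=1$ in which $\pi(z^t)>\delta R$ for all $t\le(1-\epsilon)\sqrt\epsilon/(26\delta)$.*

### 3.2 Non-convergence of the factors

Theorem 1(d) can already fail when the limit has rank $k-1$.

**Theorem 2.** *For every $\epsilon\in(0,1)$, there are a positive rank-one matrix $V$ and a starting point with $k=2$ for which $X^t\to V$, while $\|W^t\|_F\to\infty$ at a geometric rate. In particular, GCD has no limit point.*

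In this example one rank-one term tends to zero, and balancing restores convergence. The next example cannot be repaired by rescaling.

**Theorem 3.** *For every $\epsilon\in(0,1)$, there are $V\ge0$ and a starting point with $k=4$ such that:*

*(a) all norms $\|w_r^t\|$ and $\|h_r^t\|$ lie between two positive constants;*

*(b) $X^t\to V$, and $H^t$ converges;*

*(c) $w_1^th_1^t$ does not converge. Consequently, no rescaling of the components makes the iterates converge.*

In the construction, two rows of $H$ become parallel while approaching their common limit from opposite sides. They take turns being closer to that limit. One row of $W$ keeps moving its weight to the closer one. The benefit of doing so tends to zero, but so does the threshold (5), and the amount moved stays bounded away from zero.

Theorems 2 and 3 are proved in Appendices B and C.

## 4. A MODIFIED STOPPING CONDITION

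In Theorem 3, GCD makes very many updates to $W$ while much larger gains are available in $H$. This suggests replacing (5) by

$$\tau_t=\epsilon\,\pi(z^t)^2. \tag{7}$$

The largest gain in the inactive factor is known from the end of the previous phase. After initialization, (7) therefore needs no additional gradient evaluation.

**Theorem 4.** *Run GCD with the threshold (7), for any $V\ge0$, $z^0\ge0$ and $\epsilon\in(0,1)$.*

*(a) Each term $w_rh_r$ follows a path of finite length, counted over all individual coordinate updates. The balanced iterates converge to a stationary point.*

*(b) For $0<\delta<1$, the phases that begin with $\pi(z^t)>\delta R$ contain at most $C/(\epsilon\delta)$ coordinate updates in total. Here $C$ depends only on $m,n,k$.*

The proof is in Appendix D.

## 5. RELATIONS WITH OTHER METHODS

**Greedy and exact methods.** Stationarity of limit points is known for exact alternating minimization [7] and for GCD [9]. Wu and Xu [16] obtain it for a greedy variant with rescaling and inner tolerances that tend to zero. We know of no earlier whole-sequence result for GCD. Powell [15] gave classical examples in which coordinate descent cycles away from stationary points. In Theorem 3, by contrast, every limit point is a global minimizer.

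**Cyclic and proximal methods.** Xu and Yin [17] prove that the cyclic rank-one residue iteration converges if the vectors $w_r,h_r$ stay bounded and away from zero. Hou, Chu and Liao [8] prove subsequential convergence of FastHals without assumptions, and also establish whole-sequence convergence. Yang [18] obtains convergence without a boundedness assumption by adding a control potential to a proximal method. Theorem 3 satisfies the hypothesis of [17], so the conclusions of these papers do not carry over to GCD. Their arguments, like the general framework of [2], control the movement of the variables by the decrease of a merit function. Lemma 1 supplies such control for the product of the GCD iterates.

**Iteration bounds.** Kwon and Lyu [12] prove a bound of order $\delta^{-2}$, up to logarithms, for proximally regularized block descent, where $\delta$ is on the scale of the gradient norm. Theorems 1 and 4 have a better exponent, but a constant that depends on the dimensions in an unspecified way.

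**Techniques.** Lemma 2 adapts the curve of least slope, or talweg, used by Kurdyka [11] and developed in [3]. Measuring sets of near-critical values goes back to Yomdin [19]. Josz [10] proves related length bounds for the gradient method. The rate calculation follows Attouch and Bolte [1], with the exponent of D'Acunto and Kurdyka [5].

## 6. DISCUSSION AND CONCLUSIONS

The approximation computed by GCD always converges, and its factors converge whenever the limit has rank $k$. At lower rank, both escape to infinity and persistent oscillation occur, for every inner tolerance. The threshold (7), together with balancing, rules out both.

All statements concern exact arithmetic. The two counterexamples use specially chosen starting points. We do not know whether such behavior can have positive probability under random initialization.

## APPENDIX

## A. PROOFS OF THEOREM 1 AND PROPOSITION 1

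If $R=0$, then $z^0$ is a global minimizer and nothing moves. Otherwise, divide $V$ by $R$ and both factors by $\sqrt R$. This commutes with GCD, so we may assume $R=1$. By (6), the balanced iterates then lie in $K=[0,1]^d$.

Throughout, $C$ denotes constants that depend only on $m,n,k$. Constants that may depend on the run are written $C'$.

### A.1 Near-critical values

Let $\nabla^+f(z)$ be the gradient with the entries at which $z_j=0$ replaced by zero. Define
$$S_\delta=\{f(z):z\in K,\ \|\nabla^+f(z)\|\le\delta\}.$$
We write $|S|$ for the Lebesgue measure of $S$.

We use three standard facts about semialgebraic sets [6]:

- A semialgebraic family of non-empty sets has a semialgebraic selection.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of components.
- Outside a finite set, a semialgebraic function of one variable is locally $C^1$ and either constant or strictly monotone.

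**Lemma 2.** *If $\|V\|_F\le1$, then each $S_\delta$ is a union of at most $C$ intervals, some of which may be points. For every $A>0$,*
$$\sum_{l\ge0}2^l\,|S_{A2^{-l}}|\le CA.$$

*Proof.* The sets $S_\delta$ form a semialgebraic family in $(V,\delta)$. This proves the first claim.

For $s\in f(K)$, let $\nu(s)$ be the minimum of $\|\nabla^+f\|$ on $K\cap\{f=s\}$. It is attained because $\|\nabla^+f\|$ is lower semicontinuous. Choose a minimizer $\gamma(s)$ semialgebraically in $(V,s)$.

The exceptional sets in the third fact form a semialgebraic family of finite sets, so their sizes are bounded uniformly in $V$. Hence, after removal of at most $C$ points, $f(K)$ splits into intervals on which every coordinate of $\gamma$ is $C^1$ and monotone. These coordinates lie in $[0,1]$, so $\int\|\gamma'\|\,ds\le C$.

Inside such an interval, $\gamma_j(s)=0$ implies $\gamma_j'(s)=0$. Differentiating $f(\gamma(s))=s$ therefore gives $1\le\nu(s)\|\gamma'(s)\|$. Thus $\int ds/\nu(s)\le C$. Finally, $S_\delta=\{\nu\le\delta\}$, and
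$$\sum_{l\ge0}2^l\,\mathbf 1[\nu(s)\le A2^{-l}]\le2A/\nu(s).$$
Integration completes the proof. $\square$

**Lemma 3.** *There is $C_1=C_1(m,n,k)$ with the following property. If $\|V\|_F\le1$, $z\in K$, $0<\delta\le1$ and $\pi(z)\le\delta$, then some $z'\in K$ satisfies*
$$\|\nabla^+f(z')\|\le C_1\delta,\qquad|f(z')-f(z)|\le C_1\delta^2.$$

*Proof.* The second derivatives of $f$ are bounded by $C$ on $K$. Apply (3) with $\kappa=1$. The step $s=\delta$ gives $G_j\ge-C\delta$. If $z_j>\delta$, the step $s=-\delta$ then gives $|G_j|\le C\delta$. If $z_j\le\delta$, the step $s=-z_j$ gives $|G_jz_j|\le C\delta^2$.

Obtain $z'$ by setting all entries $z_j\le\delta$ to zero. Since $\|z'-z\|\le\sqrt d\,\delta$, both claims follow from Taylor's formula. $\square$

### A.2 Proof of Theorem 1

**(a)** A variable of gain $p_t$ is updated in phase $t$ unless $p_t=0$, so $p_t\le\Delta_t$. For $t\ge1$, the gains in the inactive factor at $z^t$ are at most $\tau_{t-1}\le\Delta_{t-1}$. Therefore

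$$\pi(z^t)\le\delta_t:=\sqrt{f_{t-1}-f_{t+1}}\le1. \tag{8}$$

Let $\Omega_l$ be the closed $(C_1+1)4^{-l}$-neighborhood of $S_{C_12^{-l}}$. By Lemma 2, it has at most $C$ components, and

$$\sum_{l\ge0}2^l|\Omega_l|\le C. \tag{9}$$

Let $T_l=\{t\ge1:2^{-l-1}<\delta_t\le2^{-l}\}$. For $t\in T_l$, Lemma 3 applied to $\bar z^t$ shows that $[f_{t+1},f_{t-1}]\subset\Omega_l$. Almost every real number lies in at most two of these intervals. Hence

$$\sum_{t\in T_l}\delta_t\le2^{l+1}\sum_{t\in T_l}\delta_t^2\le2^{l+2}|\Omega_l|.$$

By (9), $\sum_t\delta_t\le C$. Part (a) now follows from Lemma 1, (8) and $\pi(z^0)\le1$.

**(b)** By (a), $X^t$ converges and $\pi(\bar z^t)\le\pi(z^t)\to0$. Apply (4).

**(c)** Put $\theta=1-1/(4\cdot9^{d-1})$. The theorem of [5] implies the following. If $g$ is a polynomial of degree at most four in at most $d$ variables, then every point $y$ has a neighborhood on which $|g(x)-g(y)|^\theta\le C'\|\nabla g(x)\|$.

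Apply this to the restriction of $f$ to each coordinate subspace. By compactness,
$$|f(z)-f^*|^\theta\le C'\|\nabla^+f(z)\|$$
for all $z\in K$ with $f(z)$ sufficiently close to $f^*$.

If some $\pi(z^t)=0$, the run is constant from then on. Otherwise $e_t=f_t-f^*$ is positive for all $t$. Since $1/\theta<2$, Lemma 3 with $\delta=\pi(z^t)$ gives

$$e_t^\theta\le C'\pi(z^t)\qquad\text{for large }t. \tag{10}$$

Together with (8), this yields $e_{t+1}^{2\theta}\le C'(e_{t-1}-e_{t+1})$. Let $\mu=2\theta-1$. If $e_{t+1}\ge e_{t-1}/2$, then
$$e_{t+1}^{-\mu}-e_{t-1}^{-\mu}\ge\mu(e_{t-1}-e_{t+1})e_{t-1}^{-2\theta}\ge\mu/(4C').$$
Otherwise the same difference is at least $2^\mu-1$, because $e_{t-1}\le1$. Thus $e_t=O(t^{-1/\mu})$, and $1/\mu\ge1+2\eta$.

Lemma 1 and the Cauchy–Schwarz inequality give
$$\sum_{i=t}^{2t-1}\|X^{i+1}-X^i\|_F\le\sqrt{6te_t}=O(t^{-\eta}).$$
Summing this bound over $t,2t,4t,\dots$ proves the rate for $X^t$.

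**(d)** Let $\sigma=\sigma_k(X^*)/2>0$. For large $t$ we have $\sigma_k(X^t)\ge\sigma$. Removing one term $w_rh_r$ leaves a matrix of rank below $k$, so $\|w_r\|\|h_r\|\ge\sigma$.

In a $W$-phase, write $H=\Lambda\hat H$ with $\Lambda=\operatorname{diag}(\|h_r\|)$. By (6), $\|W\Lambda\|_F\le1$, so $\sigma_k(\hat H)\ge\sigma$. It follows that

$$\|X^{t+1}-X^t\|_F\ge\sigma\|w_r^{t+1}-w_r^t\|\,\|h_r^t\|\ge\sigma^2\frac{\|w_r^{t+1}-w_r^t\|}{\|w_r^t\|}.$$

By (a), the relative changes of $w_r$ are summable. Hence $w_r^t$ is bounded, and its absolute changes are summable too. The same argument applies to $h_r$. The limit is stationary by (b). $\square$

### A.3 Proof of Proposition 1

Let $a=13\delta/\sqrt\epsilon$, $\lambda=1-a$ and $V=\operatorname{diag}(1,\lambda)$. Define $y_0=(1,1)^T$ and $y_{t+1}=Vy_t/\|y_t\|^2$. Then $y_t=c_t(1,\lambda^t)^T$, where $c_tc_{t+1}=1/(1+\lambda^{2t})$. Start from $W^0=y_0$ and $H^0=y_1^T$, so that $R\le3$.

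Suppose both entries of the active factor were updated in every phase before $t$. Exact minimization in phase $t$ would then replace $y_t$ by $y_{t+2}$. With $u=\lambda^t$,

$$y_{t+2}-y_t=\frac{c_t(1-\lambda^2)u}{1+\lambda^2u^2}\,(u,-1)^T.$$

The two gains have ratio $u^2$, and the larger one is
$$\frac{(1-\lambda^2)^2u^2}{2(1+u^2)^2(1+\lambda^2u^2)}\ge\frac{a^2u^2}{16}.$$
For $t\le(1-\epsilon)/(2a)$ we have $u^2\ge1-2at\ge\epsilon$. Thus both entries are updated again, and $\pi(z^t)\ge a\sqrt\epsilon/4>\delta R$. $\square$

## B. PROOF OF THEOREM 2

Let $\beta(A)=A^2/(1+A^2)$, and choose $\alpha>0$ with $\beta(\alpha)=\epsilon^{2/3}$. For $A$ near $\alpha$,

$$\beta(A)^2<\epsilon<\beta(A). \tag{11}$$

Take an integer $N\ge17(1+\alpha^2)/\epsilon$, and let $o$ be the row vector with $N$ entries equal to $N^{-1/2}$. Set $V=(\alpha,o)^T(\alpha,o)$. Consider states of the form

$$w_1=(\alpha+x,o)^T,\quad h_1=(\alpha-y,o),\quad w_2=(\omega,0)^T,\quad h_2=(\chi,0),$$

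with $x,y,\omega,\chi>0$. For $i,j\ge2$, the residual $E=WH-V$ has
$$E_{1j}=x/\sqrt N,\qquad E_{i1}=-y/\sqrt N,\qquad E_{ij}=0.$$
Also, $E_{11}=0$ exactly when
$$\omega\chi=\phi(x,y):=\alpha y-x(\alpha-y).$$

Start with a small $y=y_0\le\alpha/2$, and with $x=y_0/2$, $\omega=1$, $\chi=\phi(x,y)$. We show by induction that every $W$-phase starts in a state of this form with $E_{11}=0$, $y\le y_0$ and $2\le y/x\le4$.

**The $W$-phase.** Put $A=\alpha-y$. The gain of $W_{11}$ is $p=x^2/(2(1+A^2))$, and the gain of $W_{12}$ is zero. A gain cannot exceed half the squared residual of its row. In the other rows it is therefore at most $y^2/(2N)<\epsilon p$. So the threshold is $\epsilon p$, and only row 1 changes.

The first update replaces $x$ by $x'=\beta(A)x$ and makes $E_{11}=-Ax/(1+A^2)$. The gain of $W_{12}$ is now $\beta(A)p$. By (11), GCD increases $\omega$ and restores $E_{11}=0$. The gain of $W_{11}$ is then $\beta(A)^2p$, so the phase ends. It has multiplied $\omega$ by

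$$\frac{\phi(x',y)}{\phi(x,y)}=1+\frac{(1-\beta(A))\,x(\alpha-y)}{\phi(x,y)}\ge1+\frac{1-\sqrt\epsilon}{8}. \tag{12}$$

Here we used $\phi(x,y)\le\alpha y\le4\alpha x$.

**The $H$-phase.** Put $B=\alpha+x'$. The gain of $H_{11}$ is $p'=y^2/(2(1+B^2))$, and that of $H_{21}$ is zero. Gains in the other columns are at most $x'^2/(2N)<\epsilon p'$.

As before, there are exactly two updates. The first replaces $y$ by $y'=\beta(B)y$, and the second changes $\chi$ to restore $E_{11}=0$. The second step is feasible because $y'/x'\ge y/x\ge2$, which gives $\phi(x',y')>0$.

**Conclusion.** The two phases multiply $y$ by less than $\sqrt\epsilon$. They multiply $y/x$ by $\beta(B)/\beta(A)\in[1,e^{C_2y}]$, where $C_2$ depends only on $\epsilon$. The product of all the latter factors is at most $\exp(C_2y_0/(1-\sqrt\epsilon))$. This is at most 2 for small $y_0$, which closes the induction.

Thus $x,y\to0$ and $X^t\to V$, while $\omega$ grows geometrically by (12). $\square$

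## C. PROOF OF THEOREM 3

Put $q=\sqrt\epsilon$. Call $|G_j|/\sqrt{L_j}$ the *size* of variable $j$. Its gain is at most half its squared size, with equality when the unconstrained step is feasible. Call $\sqrt{2\tau_t}$ the *cutoff* of phase $t$. Variables whose size is below the cutoff are not updated.

### C.1 The instance

Set
$$c=q^4(1-q)/200,\qquad v=c^3.$$
Note that $c<10^{-3}$. Choose an integer $T\ge4$ with $q^{T-1}\le c/4$. Then choose positive integers $N,M$ such that

$$\max\left(\frac4{\sqrt N},\frac{16}{c^2M}\right)<\left(\frac q2\right)^T\frac{v(1-q)}8. \tag{13}$$

All constants in $O(\cdot)$ below depend only on $\epsilon$. The last parameter, $\sigma_0>0$, is taken sufficiently small in terms of $\epsilon$.

The matrices $V,W,H$ are block diagonal, with two components in each of two blocks. The off-diagonal blocks of both gradients vanish, so GCD preserves this structure. The two blocks interact only through the cutoffs.

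**The main block** has two columns and $2N+1$ rows. Row $i$ of $V$ is $s_i(v,1)$, and row $i$ of $W$ is $s_iu_i$ with $u_i\in\mathbb R^2$. There are three types of rows:

| Type | Number of rows | $s_i$ | Initial $u_i$ |
|---|---|---|---|
| first anchor | $N$ | $N^{-1/2}$ | $(1-c,\ c)$ |
| second anchor | $N$ | $N^{-1/2}$ | $(c,\ 1-c)$ |
| probe | $1$ | $v$ | $(1/2,\ 1/2)$ |

We write $U=(U_1,U_2)$ for the vector $u_i$ of the probe. The rows of $H$ in this block are $h_r=(v+\psi_r,1)$, where initially $\psi=(\sigma_0,-2c\sigma_0)^T$. Row $i$ of the residual is $s_iE_i$, with

$$E_i=(x_i+vy_i,\ y_i),\qquad x_i=u_i\psi,\qquad y_i=u_{i1}+u_{i2}-1.$$

**The delay block** ensures that several $W$-phases occur between consecutive changes of $\psi$. Let $J$ be the $2\times2$ matrix of ones, and set

$$W_{\rm del}=B=\begin{pmatrix}1&1/2\\0&\sqrt3/2\end{pmatrix},\qquad V_{\rm del}=MBJ,\qquad H_{\rm del}=MJ+e\,(1,-1).$$

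The column vector $e$ is such that $g=B^TBe$ has exactly one non-zero entry, of absolute value $F$. Initially $F=\sigma_0/c$.

The two columns of $H_{\rm del}$ have gradients $g$ and $-g$. An update moves the non-zero gradient entry to the other position and halves its absolute value. These steps are feasible for small $F$, and the two columns make opposite steps. As long as $W_{\rm del}=B$, an $H$-phase with cutoff $\rho$ therefore preserves the form of the block and changes $F$ to $F^+$, where

$$\min(F,\rho/2)\le F^+<\rho,\qquad F^+\le F. \tag{14}$$

The gradient with respect to $W_{\rm del}$ is $2Bee^T$. We have $\|e\|\le2F$ and $\|Be\|\le\sqrt2F$, and the rows of $H_{\rm del}$ have norm at least $\sqrt2M$. Hence

$$\text{every variable of }W_{\rm del}\text{ has size at most }4F^2/M. \tag{15}$$

### C.2 The induction

An *epoch* starts with a $W$-phase and ends with the first $H$-phase that changes the main block. We show that each epoch starts with blocks of the above form and satisfies the following conditions, for some $\sigma\le\sigma_0$ and some labeling $\{a,b\}=\{1,2\}$:

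1. $|\psi_a|=\sigma$, and $\kappa:=-\psi_b/\psi_a$ lies in $[c,3c]$.
2. $q\sigma/(12c)\le F\le2\sigma/c$.
3. Rows of the same type are equal, and $|y_i|\le\sigma$ for all $i$.
4. $(1-q)/2\le U_a\le1-c/4$.

These conditions hold initially. We will see that an epoch multiplies $\sigma$ by at most $3c$ and moves each anchor vector $u_i$ by at most $2\sigma$. We may thus include in the induction that the anchor vectors always stay within $3\sigma_0\le v$ of their initial values.

**Step 1: the updates in one row.** During the $W$-phases of an epoch, $h_1$ and $h_2$ are fixed. Each main row therefore follows a single greedy sequence, which the cutoffs merely interrupt. Rows of the same type remain equal. We first describe this sequence without the non-negativity constraints.

The angle $\gamma$ between $h_1$ and $h_2$ satisfies
$$\sin\gamma=\frac{|\psi_1-\psi_2|}{\|h_1\|\|h_2\|}\in[\sigma,2\sigma],\qquad\cos\gamma\ge\tfrac12.$$
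At the start $\|E_i\|\le2\sigma$, and updates do not increase this norm.

The *first update* of a row in the epoch changes $u_i$ by at most $2\sigma$, and hence $x_i$ by $O(\sigma^2)$. After any update of component $r$, we have
$$E_i=\xi\,\frac{(1,\,-v-\psi_r)}{\|h_r\|},\qquad x_i=E_i\cdot(1,-v)=\xi\sqrt{1+v^2}+O(\sigma^2)$$
for some $\xi$. The *later updates* alternate between the two components. Each has size $s_i|\xi|\sin\gamma$ and multiplies $\xi$ by $\cos\gamma$.

For the probe, put $U^*=\kappa/(1+\kappa)\in[c/2,3c]$. Since $y_i=O(\sigma)$,
$$x_i/\psi_a=(1+\kappa)(U_a-U^*)+O(\sigma).$$
Let $U_a^{\rm in}$ be the value at the start of the epoch. After the first update and $j$ later updates, put $\lambda=\cos^j\gamma$. The preceding formulas give

$$U_a=U^*+\lambda(U_a^{\rm in}-U^*)+O(\sigma),\qquad U_b=1-U_a+O(\sigma), \tag{16}$$

uniformly in $j$. Both entries stay above $c/8$, and all candidate steps are $O(\sigma)$. The constraints therefore never affect the probe. For the same reason they do not affect an anchor before or just after its first update.

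Let $\zeta$ be the size of the probe's second update. Condition 4 gives $|x_i|\ge(1-q)\sigma/4$ after its first update, so

$$v(1-q)\sigma^2/8\le\zeta\le4v\sigma^2. \tag{17}$$

Its first update has size at least $\zeta/2$, because a greedy update increases the other variable's size by at most its own size. An anchor's second update would have size at most $4\sigma^2/\sqrt N$.

**Step 2: a lower bound on the $W$-cutoffs.** Let $\zeta_\ell$ be the probe's largest size at the start of the $\ell$th $W$-phase of the epoch. The cutoff of that phase is at least $q\zeta_\ell$. There are three cases:

- If the probe is not updated, then $\zeta_{\ell+1}=\zeta_\ell$.
- If it makes only its first update, then $\zeta_{\ell+1}=\zeta$.
- Otherwise $\zeta_{\ell+1}\ge q\zeta_\ell\cos\gamma\ge q\zeta_\ell/2$.

Since $\zeta_1\ge\zeta/2$, the $\ell$th cutoff is at least $(q/2)^\ell\zeta$. Now apply (13), (15) and (17), using induction on $\ell$. In the first $T$ $W$-phases of the epoch, $W_{\rm del}$ is never updated and each anchor row is updated at most once.

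**Step 3: the probe moves.** Until $\psi$ changes, the main residual has Frobenius norm at most $2\sigma\sqrt{2+v^2}\le3\sigma$. This also bounds the sizes of the main variables of $H$.

Every $H$-cutoff is at least $qF$. By (14) and condition 2, the first three $H$-cutoffs are at least $q^4\sigma/(48c)>3\sigma$. The epoch therefore contains at least four $W$-phases.

There are only three row types, so one of the first four $W$-phases contains no first update. The variable of largest gain is updated in that phase. By Step 2, this must be a later update of the probe. The cutoff is thus at most $q\zeta$, and at the end of the phase

$$\lambda<q,\qquad\text{and all main variables of }W\text{ have size }O(\sigma^2). \tag{18}$$

By Steps 1 and 2, (18) remains true through the remaining $W$-phases of the epoch, up to the $T$th. It implies $E_i\cdot h_1=O(\sigma^2)$, and hence

$$E_i=\frac{x_i}{1+v^2}\,(1,-v)+O(\sigma^2). \tag{19}$$

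**Step 4: the epoch ends with one update of $\psi_a$.** Consider the $\ell$th $H$-phase of the epoch, where $4\le\ell\le T$. Let $A=\sum_is_i^2u_i^Tu_i$. The initial anchors contribute $1-2c+2c^2$ to each diagonal entry and $2c-2c^2$ to each off-diagonal entry. Their movement and the probe change each entry by at most $6v$. Therefore

$$1-2c\le A_{rr}\le1,\qquad2c-3c^2\le A_{12}\le2c.$$

By (19), the main gradient with respect to $H$ is
$$\frac{A\psi\,(1,-v)}{1+v^2}+O(\sigma^2).$$
So the variable $v+\psi_a$ has size $Q\in[\sigma/2,2\sigma]$, the variable $v+\psi_b$ has size at most $3c\sigma$, and the variables in the second column have size at most $2v\sigma$. All these steps are $O(\sigma)$ and hence feasible. The cutoff is $q\max(F,Q)\ge q\sigma/2$.

If $Q$ is below the cutoff, the main block is untouched. Otherwise $\psi_a$ is updated to $\psi_a'$, where

$$\left|\psi_a'+\frac{A_{12}}{A_{aa}}\psi_b\right|\le2v^2\sigma. \tag{20}$$

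After this update, the size of $v+\psi_b$ is at most $8c\sigma<q\sigma/2$. There is thus no second update in the main block.

Each of the first $T$ $H$-phases that leaves the main block untouched has cutoff $qF>\sigma/2$. By (14), it reduces $F$ to less than $qF$. This cannot happen $T$ times, because at the start of the $T$th phase we would have $F\le2q^{T-1}\sigma/c\le\sigma/2$. The epoch therefore ends within $T$ $H$-phases.

**Step 5: the conditions are restored.** Exchange the labels $a,b$, and take $\sigma'=\kappa\sigma\in[c\sigma,3c\sigma]$. We verify the four conditions, writing the formulas with the old labels.

1. By (20), $-\psi_a'/\psi_b$ is within $2v^2/c$ of $A_{12}/A_{aa}$. It therefore lies in $[c,3c]$.
2. The next-to-last $H$-phase had cutoff $qF>\sigma/2$, so it left $F>\sigma/4$. The last cutoff lies in $[qQ,Q]$. By (14), the final value of $F$ lies in $[q\sigma/4,2\sigma]\subset[q\sigma'/(12c),2\sigma'/c]$.
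3. By (19), $|y_i|\le2v\sigma\le\sigma'$.
4. By (16) and (18), the final value of $U_b$ lies between $1-q-3c-O(\sigma)$ and $1-c/2+O(\sigma)$. It therefore lies in $[(1-q)/2,\,1-c/4]$.

This completes the induction.

### C.3 Conclusion

There are infinitely many epochs, and $\sigma\to0$. The residual tends to zero, and $\psi,e\to0$, which proves (b). Part (a) follows from the bounds on the anchors and the probe, the form of $H$, and $W_{\rm del}=B$.

By (16) and (18), each epoch changes both entries of $U$ by at least
$$(1-q)\left(\frac{1-q}2-3c\right)-O(\sigma)\ge\frac{(1-q)^2}4.$$
The entry of $w_1h_1$ in the probe row and the second column is $vU_1$. It does not converge, which proves (c). $\square$

## D. PROOF OF THEOREM 4

Normalize $R=1$ as in Appendix A, and write $\pi_t=\pi(z^t)\le1$. If some $\pi_t=0$, the run is constant from then on. All sums below are over phases with $\pi_t>0$.

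**(a)** A phase that makes an update has $\Delta_t\ge\epsilon\pi_t^2$. If phase $t$ makes no update, the largest gain lies in the other factor, and $\Delta_{t+1}\ge\pi_t^2$. Thus $\pi_t\to0$. The derivation of (10) used only this fact, the convergence of $f_t$, and (6). So (10) holds here as well.

By (2), an update of gain $D\ge\epsilon\pi_t^2$ moves one rank-one term by at most
$$\sqrt{2D}\le\sqrt{2/\epsilon}\;D/\pi_t.$$
The total length is therefore at most $\sqrt{2/\epsilon}\sum_t\Delta_t/\pi_t$. For large $t$, (10) gives

$$\frac{\Delta_t}{\pi_t}\le C'\,\frac{e_t-e_{t+1}}{e_t^\theta}\le C'\int_{e_{t+1}}^{e_t}s^{-\theta}\,ds,$$

which is summable because $\theta<1$.

The balanced factors of a non-negative matrix of rank at most one depend continuously on that matrix. Hence $\bar z^t$ converges, and its limit is stationary by (4).

**(b)** Let $S=z^{t+1}-z^t$. By (6), $L_jS_j^2\le1$ for each active variable. Convexity of the sub-problem and (3) with $\kappa=\pi_t$ give

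$$\Delta_t\le-\sum_jG_j(z^t)S_j\le2d\,\pi_t. \tag{21}$$

Consider the phases with $2^{-l-1}<\pi_t\le2^{-l}$. By Lemma 3, their values $f_t$ lie in $\Omega_l$. This set has at most $C$ components, and $|\Omega_l|\le C2^{-l}$ by (9).

Since $f_t$ is monotone, for each component there is at most one phase that starts in it and ends outside it. By (21), the phases under consideration therefore decrease $f$ by at most
$$|\Omega_l|+C\cdot2d\cdot2^{-l}\le C2^{-l}$$
in total. Each of their updates gains at least $\epsilon4^{-l-1}$, so they contain at most $C2^l/\epsilon$ updates. Summing over all $l\ge0$ with $2^{-l}>\delta$ gives the bound $C/(\epsilon\delta)$. $\square$
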